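\documentclass[amsmath,amssymb,aps,prl,reprint,twocolumn,floatfix]{revtex4-1}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\Had}{\mathsf{Had}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Large gradients in exactly Haar-random circuits\\ with independent, non-uniform angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The barren plateau theorem of McClean \emph{et al.}\ assumes that the part of a circuit before or after a parameter is a 2-design. We determine how much of it survives when only the whole circuit is assumed to be random. We construct an $n$-qubit circuit of exponential size, with independent but non-uniform angles, that is exactly Haar random. With probability $1-e^{-\Omega(2^n)}$, every nontrivial Pauli objective has a partial derivative of magnitude at least $1/2$ in this circuit. What survives of the plateau is a layer near the output. If the output is a $t$-design, with $t$ even, and the gates after a parameter use $b$ random bits, then the largest possible mean square derivative, for an objective and generator of unit norm, is $\min\{1,2^{2b/t-n}\}$ up to a factor $O(t)$. Counted in gates generated by involutions, the layer has thickness $\Theta(tn/\log t)$ for $t=2^{o(n)}$. We also give an exact 2-design of polynomial size, again with independent non-uniform angles, from which one step of gradient descent with polynomially many measurements reaches, with high probability, a constant fraction of the ground energy of any traceless, extensive, bounded-degree local Hamiltonian.
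\end{abstract}

\maketitle

A variational quantum algorithm has to resolve its gradient from measurements, so the size of the gradient at the starting point decides whether training can begin. McClean, Boixo, Smelyanskiy, Babbush and Neven showed that a random starting point can make this exponentially expensive~\cite{McClean}. They cut the circuit at a parameter, and assumed that the two pieces are independent and that one of them is a unitary 2-design. They explained the resulting barren plateau by concentration of measure: the circuit outputs a generic state, and smooth functions of a generic state are nearly constant.

This explanation involves only the whole circuit, while the theorem involves its pieces. The difference is often passed over, and the result is commonly summarized by saying that 2-designs have barren plateaus. Later work allowed the pieces to be approximate designs~\cite{Holmes}. Other work diagnoses plateaus from the output alone, through its entanglement~\cite{Ortiz} or through the variance of the objective~\cite{Ragone,Larocca}. Concentration of the objective does force small gradients when the angles are uniform~\cite{Arrasmith} or the individual gates are Haar random~\cite{Miao}. Gradients can also vanish without such concentration~\cite{Li}.

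For other distributions of the angles, several initializations are known to give large gradients~\cite{Grant,Zhang,Park}. Those that we know of keep the circuit far from Haar random. The recent framework of Ref.~\cite{Kulshrestha}, which allows independent angles with general distributions, detects promising initializations by how far their first moment is from that of a 1-design. In the direction of more randomness, Ref.~\cite{Mandal} observes numerically that some random-matrix statistics appear before trainability is lost, in circuits that are not claimed to be designs. These results leave open whether the theorem of Ref.~\cite{McClean} extends to every design that is assembled from independent gates.

We show that it does not, even for the Haar measure itself. Any diagnostic computed from the distribution of the unitary takes exactly its Haar value in our first examples, and yet their gradients are within a constant factor of the largest possible. We then find the part of the theorem that does extend. A $t$-design forces small derivatives for parameters close to the output, and we give nearly matching upper and lower bounds on how close. Finally, we construct an exact 2-design of polynomial size from which a single gradient step lowers the energy of a bounded-degree local Hamiltonian extensively. In all of our examples the angles with large derivatives start from narrow distributions, or at zero. We show that this is unavoidable for Pauli rotations, and determine the width that is required.

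\subsection{Large gradients in Haar-random circuits}

Throughout, $n\ge2$ and $N=2^n$. As in Ref.~\cite{McClean}, the circuit and the objective are
\begin{align}
U&=e^{-i\theta_LV_L}W_L\cdots e^{-i\theta_1V_1}W_1,\\
E&=\bra{0}U^\dagger HU\ket{0}.
\end{align}
The unitaries $W_l$ and the Hermitian generators $V_l$ are fixed, and $\|V_l\|\le1$. Only the angles are random, and $\Av$ denotes the average over them. We call the circuit \emph{independent} if its angles are mutually independent. Each angle has its own distribution, which may be a point mass.

Write $U=U_+U_-$, where $U_-$ ends with gate $k$. Put $\ket{\phi}=U_-\ket{0}$ and $\ket{\psi}=U\ket{0}$. Then
\begin{align}
\partial_kE&=2\,\mathrm{Re}\bra{\phi}U_+^\dagger HU_+(-iV_k)\ket{\phi}\label{eq:cut}\\
&=\bra{\psi}\,i[U_+V_kU_+^\dagger,H]\,\ket{\psi}.\label{eq:out}
\end{align}
We say that $U$ is a unitary $t$-design if every polynomial that is homogeneous of degree $t$ in its entries, and of degree $t$ in their conjugates, has its Haar average. We say that $\psi$ is a state $t$-design if $\Av(\ket{\psi}\bra{\psi})^{\otimes t}$ has its Haar value. The first property implies the second. All designs in this paper are exact.

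The natural scale for the derivative is set by
\begin{align}
\sigma_H^2=\tr(H^2)/N-(\tr H/N)^2.
\end{align}
If $U_-$ and $U_+$ are independent and one of them is a 2-design, then $\partial_kE$ has mean zero and mean square $O(\sigma_H^2/N)$~\cite{McClean,Holmes}. Our first result is that the entire factor $1/N$ can be lost when the hypothesis is moved to $U$.

\begin{theorem}\label{thm:haar}
(a) If $\psi$ is a state 1-design, then $\Av(\partial_kE)^2\le4\sigma_H^2$ for every $k$. For every $H$ there is an independent circuit, with $U$ exactly Haar distributed, in which one parameter satisfies
\begin{align}
\Av\,\partial_kE=\frac{\pi}{2}\,\sigma_H .
\end{align}

(b) There is a single independent circuit, with $U$ exactly Haar distributed, that has a parameter $k(H)$ for each Pauli string $H\ne I$ such that
\begin{align}
\Pr\Big[\,|\partial_{k(H)}E|\ge\tfrac12\text{ for all such }H\Big]\ge1-e^{-\Omega(N)}.
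\end{align}
These parameters have Pauli generators. At each of them $U_-$ and $U_+$ are unitary 1-designs, and the derivative has mean zero.
\end{theorem}

The proof is in Appendix I. By part (a), the largest mean square derivative that is compatible with the Haar measure lies between $(\pi^2/4)\sigma_H^2$ and $4\sigma_H^2$, whatever the objective. Consider the two objectives simulated in Ref.~\cite{McClean}. For $Z_1Z_2$ the order $2^{-n}$ becomes a constant. For the projector onto $\ket{0}$ the order $4^{-n}$ becomes $2^{-n}$, so that objective remains barren. The circuits have exponentially many parameters, as every exactly Haar-random circuit must.

The idea of part (b) is short. A random state is close to $(\ket{0}\ket{a}+\ket{1}\ket{a'})/\sqrt2$, with $a$ and $a'$ independent. It can be made by preparing $\ket{+}\ket{a}$ and applying a controlled random unitary. Just before that last step the two branches are equal. For a Pauli string $P$, a rotation generated by $Y\otimes P$ makes them interfere, so that the expectation of $P$ falls in one branch and rises in the other. The controlled unitary erases the change in the second branch and keeps the change in the first.

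Equation~(\ref{eq:out}) shows why L\'evy's lemma does not prevent this. The derivative is a function of the pair $(\psi,U_+)$, and $U_+$ is correlated with $\psi$. In the example the magnitude of the derivative does concentrate, but around a nonzero value.

\subsection{The layer that stays barren}

This correlation has a cost. For any fixed $U_+$, few states of a design make Eq.~(\ref{eq:out}) large, so a large derivative requires many possible values of $U_+$. The next theorem gives the number.

\begin{theorem}\label{thm:layer}
Let $t\ge2$ be even, let $\|H\|\le1$, and let $\psi$ be a state $t$-design. The angles may have any joint distribution.

(a) If $U_+$ takes at most $2^b$ values, then
\begin{align}
\Av(\partial_kE)^2\le2t\;2^{2b/t-n}.\label{eq:bits}
\end{align}
For every integer $b\ge0$ there is such a circuit with
\begin{align}
\Av(\partial_kE)^2\ge\tfrac14\min\{1,2^{2b/t-n}\}.\label{eq:bitslow}
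\end{align}

(b) If gate $k$ is followed by $j$ parameterized gates, each with $V_l^2=I$, then
\begin{align}
\Av(\partial_kE)^2\le2t\,(t+1)^{2j/t}\,2^{-n}.\label{eq:gates}
\end{align}
There is such a circuit with $|\Av\,\partial_kE|=\pi/2$ and
\begin{align}
j=\left\lceil\frac{2t\,(n+\log_22t)}{\log_2(t+1)}\right\rceil.\label{eq:j}
\end{align}
Both examples are independent circuits and unitary $t$-designs, with $H=Z_1$ and $V_k=Y_1$.
\end{theorem}

The proof is in Appendix II. The upper bounds are barren plateau theorems that need neither independence nor a design property of either piece. For fixed $t$, part (a) places the onset of constant derivatives at $b=tn/2+O(1)$ random bits after the parameter.

Part (b) counts gates. Let $t=2^{o(n)}$ and $\ell=tn/\log_2(t+1)$, and suppose that the generators are involutions, such as Pauli strings. For any fixed $\epsilon>0$, the last $(\frac12-\epsilon)\ell$ parameters of every $t$-design have exponentially small derivatives. A parameter at distance $(2+o(1))\ell$ from the output can have a constant derivative. Raising the design order therefore thickens the barren layer at a nearly linear rate, and Theorem~\ref{thm:haar} shows that no order forces the layer to fill the circuit.

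\subsection{Training from an exact 2-design}

The examples so far place no limit on the size of $U_-$. For $t=2$, which is the case treated in Ref.~\cite{McClean}, polynomial size is enough, and the gradient can be used.

\begin{theorem}\label{thm:train}
Let $H=\sum_{a=1}^Mh_aP_a$, where the $P_a$ are distinct Pauli strings other than $I$.

(a) There is an independent circuit with $O(n^3+M)$ parameters that is a unitary 2-design and has
\begin{align}
\Av\|\nabla E\|^2\ge\frac12\sum_ah_a^2 .
\end{align}
It depends on $H$ only through $M$ Pauli rotations that start at angle zero.

(b) Fix integers $q,\Delta\ge1$. There is an independent circuit with $O(n^3+n^q)$ parameters, depending only on $n$ and $q$, that is a unitary 2-design and has the following property. Suppose that each $P_a$ acts on at most $q$ qubits, that each qubit occurs in at most $\Delta$ terms, that $|h_a|\le1$, and that $\sum_ah_a^2=\Omega(n)$. Estimate the gradient from $\mathrm{poly}(n)$ measurements, and take one descent step in all parameters with learning rate $\eta=1/(20q^2\Delta^2)$. With probability $1-O(1/n)$, the new energy satisfies
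\begin{align}
E\le-\eta\,3^{-q}\sum_ah_a^2+o(1).\label{eq:train}
\end{align}
\end{theorem}

The proof is in Appendix III. Every generator in these circuits is an involution on at most two qubits or a tensor product of one-qubit involutions. Each rotation thus compiles into $O(n)$ elementary gates, only one of which carries the angle.

Part (a) puts no restriction on the weight of the Pauli strings. In part (b) the ground energy is at least $-\Delta n$, so Eq.~(\ref{eq:train}) is a constant fraction of it. The energy before the step is exponentially close to zero with high probability, as it is for every 2-design. Energies of the order of Eq.~(\ref{eq:train}) can also be found classically~\cite{Harrow}, and we claim no quantum advantage. The point is that they are reached by ordinary gradient descent from an exact 2-design.

\subsection{Contrast with uniformly random angles}

For uniform angles, concentration of the objective implies concentration of the gradient~\cite{Arrasmith}. The following extension, proved in Appendix IV, shows how far from uniform an angle must be to escape this implication.

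\begin{proposition}\label{prop:width}
Suppose that $V_k^2=I$, that $\theta_k$ is independent of the other angles, and that $\theta_k$ modulo $\pi$ has a density bounded by $\rho$. Then
\begin{align}
\Av(\partial_kE)^2\le(34\rho)^2\,\mathrm{Var}[E].
\end{align}
\end{proposition}

A state 2-design has $\mathrm{Var}[E]=\sigma_H^2/(N+1)$. A derivative of order $\sigma_H$ then requires $\rho=\Omega(2^{n/2})$. This is attained in the circuit of Theorem~\ref{thm:haar}(b). The angle called $\alpha$ in Appendix I has density $O(2^{n/2})$, and for $H=Z_1$ its derivative has magnitude at least $1/2$ with high probability. A plateau derived from the variance of the objective therefore rests on two facts, the randomness of the unitary and the spread of the individual angles, and the second cannot be dropped.

\subsection{Conclusions}

The hypothesis of McClean \emph{et al.}\ on one piece of the circuit cannot be replaced by Haar randomness of the whole, even when all angles are independent and both pieces are 1-designs. With involutions as generators and $t=2^{o(n)}$, a $t$-design hypothesis on the whole controls the last $\Theta(tn/\log t)$ parameters and no more. For non-uniform initializations, Haar-like values of expressibility, entanglement or the variance of the objective are thus not enough to conclude that gradients vanish.

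Our circuits were built for the purpose, and we claim large derivatives only for designated parameters. We do not know whether the same mechanism appears in standard ans\"atze, or how far descent continues after the first step. It would also be interesting to close the factor $O(t)$ in Theorem~\ref{thm:layer}(a) and the factor of four in the thickness of the layer.

\subsection{Appendix I}

This appendix proves Theorem~\ref{thm:haar}. We start with four standard facts. The last three make up the Hurwitz parameterization, an instance of the subgroup algorithm~\cite{Diaconis,Zyczkowski}.

(F1) A uniform unit vector in $\mathbb{C}^N$ can be written as $g/\|g\|$, where the $g_x$ are independent standard complex Gaussians. It is independent of $\|g\|$. We have $\Av\|g\|^2=N$ and $\Av|g_x|=\sqrt\pi/2$. Its components in orthogonal subspaces of dimensions $a_1,\dots,a_m$, with $\sum_ia_i=N$, have squared norms with the law $\mathrm{Dirichlet}(a_1,\dots,a_m)$. Their directions are uniform, and are independent of each other and of the norms.

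(F2) Let $e_1,\dots,e_m$ be orthonormal. An independent circuit can take $e_1$ to $\sum_ir_ie_i$, where $r_i\ge0$ and $(r_i^2)$ has any given Dirichlet law. To do so, rotate in the planes $(e_i,e_{i+1})$ in turn, by independent angles in $[0,\pi/2]$ with $\cos^2\theta_i\sim\mathrm{Beta}(a_i,\sum_{i'>i}a_{i'})$.

(F3) Suppose that $T\ket{0}$ is a uniform unit vector. Let $K$ be independent of $T$, fix $\ket{0}$, and be Haar random on its orthogonal complement. Then $TK$ is Haar distributed, because given $T$ it is uniform among the unitaries with first column $T\ket{0}$.

(F4) A Haar unitary on any subspace, extended by the identity, is an independent circuit. Indeed, (F2) with all $a_i=1$, followed by independent uniform phases on the $e_i$, prepares a uniform vector. Now apply (F3) and induct on the dimension.

Every circuit constructed in Appendices I and II begins with the unitary $K$ of (F3).

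\emph{Part (a).} Let $H_0=H-(\tr H/N)I$. Equation~(\ref{eq:out}) gives $|\partial_kE|\le2\|H_0\psi\|$. For a 1-design $\Av\|H_0\psi\|^2=\sigma_H^2$, which proves the upper bound.

For the example we may assume $\sigma_H>0$. Let $e_1,\dots,e_N$ be an orthonormal eigenbasis of $H$. After $K$, apply a fixed unitary taking $\ket{0}$ to $e_1$, and prepare $\phi=\sum_xr_xe_x$ by (F2) with all $a_x=1$. Next comes gate $k$, at angle zero. Finally, $U_+$ applies independent uniform phases to the $e_x$. By (F1) and (F3), $U$ is Haar distributed.

The vectors $s=N^{-1/2}\sum_xe_x$ and $w=H_0s/\sigma_H$ are orthonormal. Take $V_k=i(\ket{w}\bra{s}-\ket{s}\bra{w})$, so that $-iV_ks=w$. By (F1), $\Av\,r_xr_y=\pi/(4N)$ for $x\ne y$. Hence
\begin{align}
\Av\ket{\phi}\bra{\phi}=\frac\pi4\ket{s}\bra{s}+\Big(1-\frac\pi4\Big)\frac IN .
\end{align}
Since $U_+$ commutes with $H$, we have $\partial_kE=\bra{\phi}i[V_k,H]\ket{\phi}$. The commutator is traceless, so
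\begin{align}
\Av\,\partial_kE=\frac\pi4\cdot2\,\mathrm{Re}\bra{s}H\ket{w}=\frac\pi2\sigma_H .
\end{align}

\emph{Part (b).} After $K$, apply the following steps in order.
\begin{enumerate}
\item A Haar unitary on qubits $2,\dots,n$. It prepares a uniform vector $\ket{a}$ on these qubits.
\item The rotation $e^{-i\alpha Y_1}$, where $\alpha\in[0,2\pi)$ has density proportional to $|\sin2\alpha|^{N-1}$.
\item For each Pauli string $P$ on $n-1$ qubits, a gate with generator $Y\otimes P$ at angle zero.
\item The gate $\hat C=\ket{0}\bra{0}\otimes I+\ket{1}\bra{1}\otimes C$, with $C$ Haar random in $U(N/2)$.
\item A fixed gate $F$ on qubit 1 that satisfies $FZF^\dagger=(X+Y+Z)/\sqrt3$.
\item A uniformly random Pauli string.
\end{enumerate}
This is an independent circuit by (F4). The state after step 4 is $\cos\alpha\ket{0}\ket{a}+\sin\alpha\ket{1}C\ket{a}$. The vectors $a$ and $Ca$ are independent and uniform, and $\cos^2\alpha\sim\mathrm{Beta}(N/2,N/2)$. The state is therefore uniform by (F1). It remains so after steps 5 and 6, and $U$ is Haar distributed by (F3).

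Cut the circuit in step 3. Step 6 makes $U_+$ a 1-design, so the derivatives there have mean zero. We also have $\Av\ket{\phi}\bra{\phi}=I/N$. Averaging first over $K$ gives, for every operator $O$,
\begin{align}
\Av\,U_-OU_-^\dagger={}&O_{00}\,\Av\ket{\phi}\bra{\phi}\notag\\
&+(\tr O-O_{00})\frac{I-\Av\ket{\phi}\bra{\phi}}{N-1}.
\end{align}
This equals $(\tr O)I/N$, so $U_-$ is a 1-design too.

Write the objective as $H=\sigma\otimes P$, and let $k(H)$ be the gate generated by $Y\otimes P$. Step 6 changes only the sign of the derivative, so we omit it. Put $\tau=F^\dagger\sigma F$. If $\sigma=I$ then $\tau_{00}=1$. Otherwise $\tau_{00}=-\tau_{11}=1/\sqrt3$. Equation~(\ref{eq:cut}) reads
\begin{align}
\partial_kE&=2\,\mathrm{Re}\bra{\phi}\hat C^\dagger(\tau\otimes P)\hat C\ket{\chi},\label{eq:lip}\\
\ket{\phi}&=(\cos\alpha\ket{0}+\sin\alpha\ket{1})\otimes\ket{a},\notag\\
\ket{\chi}&=(-\sin\alpha\ket{0}+\cos\alpha\ket{1})\otimes P\ket{a}.\notag
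\end{align}
The average of $\hat C^\dagger(\tau\otimes P)\hat C$ over $C$ is $\tau_{00}\ket{0}\bra{0}\otimes P$ if $P\ne I$, and $\mathrm{diag}(\tau_{00},\tau_{11})\otimes I$ if $P=I$. Thus
\begin{align}
\Av_C\,\partial_kE=-\sin2\alpha\times
\begin{cases}\tau_{00},&P\ne I,\\ \tau_{00}-\tau_{11},&P=I.\end{cases}
\end{align}
For $H\ne I$ this has magnitude at least $|\sin2\alpha|/\sqrt3$. By the form of the density, $|\sin2\alpha|\ge0.95$ except with probability $e^{-\Omega(N)}$. The magnitude then exceeds $0.54$.

We now use concentration on the unitary group~\cite[Corollary~17]{Meckes}. If $f:U(m)\to\mathbb{R}$ is $\lambda$-Lipschitz in the Hilbert--Schmidt norm, then under the Haar measure
\begin{align}
\Pr[\,|f-\Av f|\ge\delta\,]\le2e^{-m\delta^2/(12\lambda^2)}.
\end{align}
For fixed $a$ and $\alpha$, Eq.~(\ref{eq:lip}) is 4-Lipschitz in $C$. Taking $m=N/2$ and $\delta=0.04$, a union bound over the $N^2-1$ objectives completes the proof. When $P=I$, the derivative just computed is also the derivative with respect to $\alpha$.

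\subsection{Appendix II}

This appendix proves Theorem~\ref{thm:layer}.

\emph{Upper bounds.} We use the moment method for designs~\cite{Low}. Let $A$ be a fixed traceless Hermitian operator with $\|A\|\le2$. The moment $\Av\bra{\psi}A\ket{\psi}^t$ has its Haar value, which is a convex function of the eigenvalues of $A$. Since $N$ is even, the extreme points of $\{\lambda\in[-2,2]^N:\sum_x\lambda_x=0\}$ have $N/2$ entries equal to $2$ and $N/2$ equal to $-2$. The moment is therefore largest for $A=2Z_1$. By (F1), under the Haar measure $\bra{\psi}Z_1\ket{\psi}$ has density proportional to $(1-x^2)^{N/2-1}$. Hence
\begin{align}
\Av\bra{\psi}A\ket{\psi}^t&\le\frac{2^t\,(t-1)!!}{(N+1)(N+3)\cdots(N+t-1)}\notag\\
&\le(2t/N)^{t/2},\label{eq:mom}
\end{align}
where we used $(t-1)!!\le(t/2)^{t/2}$.

By Eq.~(\ref{eq:out}), $\partial_kE=\bra{\psi}A\ket{\psi}$ for an operator $A$ of this kind that is determined by $U_+$. In case (a), bound $(\partial_kE)^t$ by the sum over all possible $A$. This gives $\Av(\partial_kE)^t\le2^b(2t/N)^{t/2}$, and Jensen's inequality gives Eq.~(\ref{eq:bits}).

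In case (b), hold $\psi$ fixed and let $p(\vartheta)=\bra{\psi}A(\vartheta)\ket{\psi}$, where $\vartheta$ ranges over all values of the last $j$ angles. Since $V_l^2=I$, $p$ is a real trigonometric polynomial of degree at most one in each $2\vartheta_l$. So $p^{t/2}$ has at most $(t+1)^j$ Fourier coefficients. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{align}
(\partial_kE)^t\le\max_\vartheta p(\vartheta)^t\le(t+1)^j\int p(\vartheta)^t\,d\vartheta,
\end{align}
where $d\vartheta$ is the uniform probability measure. Averaging over $\psi$ with Eq.~(\ref{eq:mom}) and using Jensen's inequality gives Eq.~(\ref{eq:gates}).

\emph{A family of exact designs.} Fix $0\le m\le n-1$ and put $d=2^{n-1-m}$. Label the basis states by $\ket{x,u,y}$, where $x$ is the first qubit, $u\in\{0,1\}^m$ and $0\le y<d$. Let $U_0$ consist of $K$ followed by three steps.
\begin{enumerate}
\item By (F2), prepare $\sum_{x,u}r_{xu}\ket{x,u,0}$, with $(r_{xu}^2)\sim\mathrm{Dirichlet}(d,\dots,d)$.
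\item For each $u$, rotate $\ket{1,u,0}$ towards $\ket{1,u,1}$ by an angle $\beta_u\in[0,\pi/2]$ with $\cos^2\beta_u\sim\mathrm{Beta}(1,d-1)$. If $d=1$, omit this step and set $\beta_u=0$.
\item Controlled on $u$, apply independent Haar unitaries $C_u\in U(d)$ to the register $y$.
\end{enumerate}
For real numbers $\xi_u$, let $\Xi(\xi)$ multiply $\ket{x,u,y}$ by $e^{ix\xi_u}$. Take $\xi$ independent of $U_0$ and set $U=\Xi(\xi)U_0$.

First suppose that the $\xi_u$ are independent and uniform on the circle. The components of $\psi$ with labels $(0,u)$ and $(1,u)$ have directions
\begin{align}
C_u\ket{0},\qquad e^{i\xi_u}C_u(\cos\beta_u\ket{0}+\sin\beta_u\ket{1}).
\end{align}
Given the first vector, $C_u\ket{1}$ is uniform in its orthogonal complement, so the second vector is uniform by (F1). All the directions are thus independent and uniform. By (F1) and (F3), $U$ is Haar distributed.

Call a nonzero integer vector $c=(c_u)$ \emph{short} if it has at most $t$ nonzero entries, each of magnitude at most $t$. We claim that $U$ is a unitary $t$-design whenever
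\begin{align}
\Av\,e^{ic\cdot\xi}=0\quad\text{for every short }c.\label{eq:short}
\end{align}
Consider a product of $t$ entries of $U$ and $t$ conjugated entries. It equals the same product for $U_0$ times $e^{ic\cdot\xi}$, for an integer vector $c$ with all $|c_u|\le t$. By step 3, the law of $U_0$ is unchanged when all rows with a given label $u$ are multiplied by a common phase. The product for $U_0$ therefore has mean zero unless each row label $u$ occurs equally often among the unconjugated and the conjugated entries. In that case at most $t$ labels occur, so $c$ is zero or short. Under Eq.~(\ref{eq:short}), the mean is then the same as for independent uniform phases. This proves the claim.

Now split $\xi=\gamma+\zeta$ into independent parts, and insert gate $k$, with generator $Y_1$ and angle zero, between them. Thus $U_-=\Xi(\gamma)U_0$ and $U_+=\Xi(\zeta)$. Since $U_+$ commutes with $H=Z_1$,
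\begin{align}
\partial_kE&=-2\bra{\phi}X_1\ket{\phi}\notag\\
&=-4\sum_ur_{0u}r_{1u}\cos\beta_u\cos\gamma_u .
\end{align}
The product $r_{0u}r_{1u}\cos\beta_u$ is distributed as the modulus of the inner product of two $d$-dimensional components of a uniform vector. Let $g,g'\in\mathbb{C}^d$ be independent standard Gaussian vectors. By (F1), the mean of the product is
\begin{align}
\frac{\Av|\langle g|g'\rangle|}{N}=\frac{\sqrt\pi\,\Av\|g\|}{2N}\ge\frac{\pi\sqrt d}{4N}.
\end{align}
The inequality uses $\|g\|\ge\sum_y|g_y|/\sqrt d$. If all $\Av\cos\gamma_u$ are nonnegative, it follows that
\begin{align}
|\Av\,\partial_kE|\ge\frac{\pi\sqrt d}{N}\sum_u\Av\cos\gamma_u,\label{eq:mean}
\end{align}
with equality for $d=1$.

\emph{The example for (a).} Take $m=\min\{\lfloor2b/t\rfloor,n-1\}$. It is enough to reach mean square $2^{m-n-1}$, since this implies Eq.~(\ref{eq:bitslow}). If $m=0$, take $\gamma$ uniform and $\zeta=0$. Then $\phi$ is uniform and the mean square is $4/(N+1)$, which suffices.

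For $m\ge1$ we use the BCH construction of $t$-wise independent bits~\cite{Alon}. Identify $u$ with an element of $\mathbb{F}_{2^m}$, and let $\mathrm{tr}$ be the trace to $\mathbb{F}_2$. Put
\begin{align}
f(u)=\sum_{i=1}^{t/2}\mathrm{tr}(s_iu^{2i-1}),
\end{align}
where the $s_i$ are independent and uniform in $\mathbb{F}_{2^m}$. The values of $f$ at any $t$ or fewer distinct nonzero points are independent fair bits. Otherwise some nonempty set of at most $t$ nonzero points would have vanishing power sums of orders $1,3,\dots,t-1$. By squaring, its power sums of all orders $1,\dots,t$ would vanish, which contradicts the invertibility of a Vandermonde matrix.

Set $\zeta_u=\pi f(u)$. Since $f$ is linear in the $tm/2\le b$ bits of the $s_i$, the unitary $U_+$ is a product of that many diagonal involutions, each applied independently with probability $1/2$. Take the $\gamma_u$ independent, with $\gamma_0$ uniform on the circle and the others uniform on $(-\pi/2,\pi/2)$. Then any $t$ of the $\xi_u$ are independent and uniform on the circle, so Eq.~(\ref{eq:short}) holds. Moreover,
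\begin{align}
\sum_u\Av\cos\gamma_u=\frac2\pi(2^m-1)\ge\frac{2^m}{\pi}.
\end{align}
Equation~(\ref{eq:mean}) now gives $|\Av\,\partial_kE|\ge2^{(m-n-1)/2}$, as required.

\emph{The example for (b).} Take $m=n-1$ and $\gamma=0$. Equation~(\ref{eq:mean}) gives $|\Av\,\partial_kE|=\pi/2$. Set $\zeta=\sum_{l=1}^j\omega_lf_l$, where the $f_l\in\{0,1\}^{N/2}$ are fixed and the $\omega_l$ are independent and uniform on the circle. Up to a global phase, each $\Xi(\omega_lf_l)$ is generated by a diagonal involution. Equation~(\ref{eq:short}) holds if no short vector is orthogonal to all the $f_l$.

This is a coin-weighing problem, and a random choice solves it as in Ref.~\cite{Grebinski}. Let $c$ have $s$ nonzero entries. By the Erd\H{o}s--Littlewood--Offord inequality~\cite{Erdos}, a uniform $0/1$ vector is orthogonal to $c$ with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le(s+1)^{-1/2}$. There are at most $(Nt)^s$ short vectors with $s$ nonzero entries. Since $s/\log(s+1)$ is increasing, Eq.~(\ref{eq:j}) gives $(s+1)^{-j/2}\le(2Nt)^{-s}$ for all $1\le s\le t$. Independent uniform $f_l$ therefore fail with probability at most $\sum_{s=1}^t2^{-s}<1$, and a suitable fixed choice exists.

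\subsection{Appendix III}

This appendix proves Theorem~\ref{thm:train}. We ignore global phases, and write $\ket{+}$ for $\ket{+}^{\otimes n}$. A gate with $V^2=I$ and a random angle in $\{0,\pi/2\}$ applies either $I$ or $V$. We call it a \emph{switch}, and call it \emph{fair} if the two outcomes are equally likely.

\emph{The design.} We use three ingredients.

The first is a random diagonal Clifford unitary $D$. It has a fair CZ switch on each pair of qubits, and a gate $e^{-i\theta Z}$ on each qubit with $\theta$ uniform in $\{0,\pi/4\}$. Label the Pauli string $X^xZ^z$ by $(x,z)$. Conjugation by $D$ or $D^\dagger$ sends $(x,z)$ to $(x,z+Jx)$, where $J$ is a uniform symmetric matrix over $\mathbb{F}_2$. For $x\ne0$ the linear map $J\mapsto Jx$ is onto, so the new second label is uniform.

The second is a uniform element $G$ of $GL_n(\mathbb{F}_2)$, acting on basis states. It sends $(x,z)$ to $(Gx,G^{-\mathsf T}z)$. It can be built from $O(n^3)$ independent switches, by induction on $n$. Fair CNOT switches from qubits $2,\dots,n$ onto qubit 1, followed by a uniform element of $GL_{n-1}(\mathbb{F}_2)$ on those qubits, give a uniform element of the stabilizer of the unit vector $e_1$. As in (F3), it remains to send $e_1$ to a uniform nonzero vector. A chain of suitably biased SWAP switches on $(1,2),(2,3),\dots$ sends $e_1$ to $e_i$ with probability $2^{n-i}/(N-1)$. Then, for $i'=n-1,\dots,1$ in this order, apply fair CNOT switches from qubit $i'$ to all later qubits. On $e_i$ only the control $i'=i$ acts, and it makes the later bits uniform. The result is a uniform nonzero vector.

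The third is one switch for $\Had$, the Hadamard gate on all qubits. We write it as $\Had^\varepsilon$, with $\Pr[\varepsilon=1]=N/(N+1)$.

Let $D'$ be an independent copy of $D$, and consider
\begin{align}
D\,\Had^\varepsilon\,G\,D'.\label{eq:mix}
\end{align}
This form is modeled on the Bruhat decomposition~\cite{Bravyi} and on the $SL_2(\mathbb{F}_{2^n})$ designs of Ref.~\cite{Cleve}. We check that it sends every nonzero label to a uniform nonzero label. Let $\mu_Z$ be the uniform distribution on nonzero labels with $x=0$, and $\mu_X$ the uniform distribution on labels with $x\ne0$. The target is $(\mu_Z+N\mu_X)/(N+1)$.

After $GD'$ the label has law $\mu_Z$ or $\mu_X$, and $D$ preserves both. The product $D\,\Had$ sends $\mu_Z$ to $\mu_X$, and sends $\mu_X$ to $\mu_Z/N+(1-1/N)\mu_X$. In either case the final weight of $\mu_Z$ is $1/(N+1)$, as required.

Followed by a uniform Pauli string, such a Clifford ensemble is a 2-design~\cite{Dankert,Cleve}. Indeed, its two-fold twirl fixes $I\otimes I$, annihilates $P\otimes Q$ for distinct Pauli strings, and sends $P\otimes P$ with $P\ne I$ to the average of $Q\otimes Q$ over $Q\ne I$. The Haar twirl does the same. This argument is unaffected if further independent Clifford gates act before the final Pauli string, or if gates at angle zero are inserted anywhere.

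The state $\ket{0}$ is an eigenvector of every generator in $D'$ and $G$. When $\varepsilon=1$, the state that enters $D$ is therefore $\ket{+}$.

We also need a \emph{random basis change} on one qubit. It is a switch for $(X+Z)/\sqrt2$ with probability $1/3$, followed by a fair switch for $(Y+Z)/\sqrt2$. It pulls exactly one of $X,Y,Z$ back to $\pm Z$, each with probability $1/3$.

\emph{Part (a).} Write $D=D_1D_2$, where $D_1$ contains the gates that touch qubit 1. For each term $P_a=\sigma\otimes P$, insert a gate with generator $Y\otimes P$ at angle zero between $D_2$ and $D_1$. After $D_1$, apply fair CNOT switches from qubit 1 to all other qubits, a random basis change on qubit 1, and a uniform Pauli string. The circuit is a 2-design.

Pull $P_a$ back through these gates, ignoring signs. With probability at least $1/3$, the basis change leaves $Z^e\otimes P$ with $e\in\{0,1\}$. The CNOT switches and $D_1$ together apply a uniform Pauli string $Q$, with a phase, controlled on qubit 1. They flip $e$ exactly when $Q$ anticommutes with $P$. If $P\ne I$, this has probability $1/2$. If $P=I$, then $e=1$ already. So $P_a$ is pulled back to $\pm Z\otimes P$ with probability at least $1/6$.

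Now $i[Y\otimes P,Z\otimes P]=-2X_1$, and when $\varepsilon=1$ the state at the cut is an eigenvector of $X_1$. The derivative of the term $P_a$ along its own gate therefore has mean square at least
\begin{align}
4\cdot\frac16\cdot\frac{N}{N+1}>\frac12 .
\end{align}
The final Pauli string multiplies the gradients of distinct terms by uncorrelated signs, which are independent of all other gates. The cross terms in $\Av\|\nabla E\|^2$ vanish, and part (a) follows.

\emph{Part (b): the circuit.} For a set $S$ of qubits, write $Z_S=\prod_{i\in S}Z_i$. For each $S$ with $1\le|S|\le q$, let $V_S=Y_iZ_{S\setminus\{i\}}$ with $i=\min S$. Then
\begin{align}
-iV_S\ket{+}=-Z_S\ket{+}.\label{eq:tangent}
\end{align}
Let $R=\prod_Se^{-i\theta_SV_S}$ in any fixed order, with all $\theta_S=0$ initially. Let $B$ be a random basis change on every qubit, followed by a uniform Pauli string. The circuit is the 2-design
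\begin{align}
U=B\,D\,R\,\Had^\varepsilon\,G\,D'.
\end{align}
We condition on $\varepsilon=1$, which fails with probability $1/(N+1)$.

Put $H'=B^\dagger HB$, and write its diagonal part as $\sum_Sc_SZ_S$. The term $P_a$ becomes diagonal with probability at least $3^{-q}$, and at most one term with a given support does so. Thus each $c_S$ is $0$ or $\pm h_a$, and
\begin{align}
\nu:=\Av\sum_Sc_S^2\ge3^{-q}\sum_ah_a^2=\Omega(n).
\end{align}
Terms with disjoint supports become diagonal independently, and each term meets at most $q\Delta$ terms. The variance of $\sum_Sc_S^2$ is therefore at most $q\Delta\nu$. By Chebyshev's inequality,
\begin{align}
\sum_Sc_S^2\ge\nu/2\label{eq:cheb}
\end{align}
with probability $1-O(1/n)$.

\emph{The initial gradient.} Let $\ket{\Gamma}=D\ket{+}$, and let $Q\ne I$ be a Pauli string. If $Q$ is diagonal, then $\bra{\Gamma}Q\ket{\Gamma}=0$. Otherwise the second label of $D^\dagger QD$ is uniform, and the expectation is nonzero with probability $1/N$. So with probability at least $1-(4n)^{2q}/N$, every $Q\ne I$ of weight at most $2q$ has expectation zero in $\Gamma$. On this event the gradient is as follows.
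\begin{itemize}
\item For a gate of $R$, Eq.~(\ref{eq:tangent}) gives the derivative $-2\,\mathrm{Re}\bra{\Gamma}H'Z_S\ket{\Gamma}=-2c_S$.
\item For a gate of $D$ or $B$, the derivative is $\bra{\Gamma}i[V,H']\ket{\Gamma}$ for an operator $V$ on at most two qubits. The commutator is a traceless combination of strings of weight at most $q+1\le2q$, so the derivative is zero.
\item For a gate of $D'$ or $G$, the derivative is zero, because the gate acts on an eigenvector of its generator.
\item For the Hadamard switch, its magnitude is at most $2|\bra{+}D^\dagger H'D\ket{0}|\le2\Delta n/\sqrt N$.
\end{itemize}

All generators are involutions, so each derivative is the difference of the energies at $\theta_l\pm\pi/4$. The number of parameters is $L=O(n^3+n^q)$. By Hoeffding's inequality, polynomially many measurements give all $L$ derivatives to accuracy $1/(Ln^2)$ with probability $1-1/n$.

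Let $\theta^*$ be the point with $\theta_S^*=2\eta c_S$ and all other angles at their initial values. The point reached by the descent step is within $\ell_1$ distance $O(n^{-2})$ of $\theta^*$. Every derivative is bounded everywhere by $2\|H\|\le2\Delta n$, so the energies at the two points differ by $o(1)$. It remains to bound
\begin{align}
E(\theta^*)=\bra{\varphi}D^\dagger H'D\ket{\varphi},\qquad\ket{\varphi}=R(\theta^*)\ket{+}.
\end{align}
The state $\varphi$ is a function of $B$, and is independent of $D$.

\emph{Off-diagonal terms.} A Pauli rotation by $\theta$ multiplies the largest amplitude of a state by at most $|\cos\theta|+|\sin\theta|\le e^{|\theta|}$. Since $\sum_S|\theta_S^*|\le2\eta\Delta n\le n/10$, we get $\max_y|\varphi_y|^2\le e^{n/5}2^{-n}\le2^{-n/2}$. If a Pauli string $Q$ has first label $x\ne0$, averaging over the uniform second label of $D^\dagger QD$ gives
\begin{align}
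\Av_D|\bra{\varphi}D^\dagger QD\ket{\varphi}|^2=\sum_y|\varphi_y|^2|\varphi_{y+x}|^2\le2^{-n/2}.
\end{align}
There are at most $\Delta n$ off-diagonal terms. By Markov's inequality they contribute $o(1)$ in total, except with exponentially small probability.

\emph{Diagonal terms.} These commute with $D$. We bound them by a local expansion of the kind used in Ref.~\cite{Anshu}. From here on $R=R(\theta^*)$, the sets $S$ and $T$ range over supports of terms of $H$, and $S\sim T$ means that they intersect. Let $u_S=e^{-i\theta_S^*V_S}$, and let $R_S$ be the product of the gates of $R$ that act before $u_S$. For every operator $O$,
\begin{align}
R^\dagger OR-O=\sum_SR_S^\dagger(u_S^\dagger Ou_S-O)R_S.\label{eq:tele}
\end{align}
The same identity holds for any initial segment of $R$.

Let $Q_{ST}=i[V_S,Z_T]$. Taylor's theorem gives
\begin{align}
\|u_S^\dagger Z_Tu_S-Z_T-\theta_S^*Q_{ST}\|\le2(\theta_S^*)^2\le8\eta^2|c_S|.
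\end{align}
The operator $Q_{ST}$ has norm at most 2 and is supported in $S\cup T$. At most $2q\Delta$ gates with nonzero angle meet this set, and conjugation by one of them changes $Q_{ST}$ by at most $8\eta$ in norm. Equation~(\ref{eq:tele}) for the segment $R_S$ thus gives $\|R_S^\dagger Q_{ST}R_S-Q_{ST}\|\le16q\Delta\eta$. By Eq.~(\ref{eq:tangent}), $\bra{+}Q_{ST}\ket{+}=-2\delta_{ST}$. Taking $O=Z_T$ in Eq.~(\ref{eq:tele}), we obtain
\begin{align}
\big|\bra{\varphi}Z_T\ket{\varphi}+4\eta c_T\big|\le40q\Delta\eta^2\sum_{S\sim T}|c_S|.
\end{align}
Each support meets at most $q\Delta$ supports, so $\sum_T\sum_{S\sim T}|c_Sc_T|\le q\Delta\sum_Sc_S^2$. Therefore
\begin{align}
\sum_Tc_T\bra{\varphi}Z_T\ket{\varphi}&\le(-4\eta+40q^2\Delta^2\eta^2)\sum_Sc_S^2\notag\\
&=-2\eta\sum_Sc_S^2 .
\end{align}
Together with Eq.~(\ref{eq:cheb}), this proves Eq.~(\ref{eq:train}).

\subsection{Appendix IV}

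To prove Proposition~\ref{prop:width}, condition on all angles other than $\theta_k$. Then $E=a+r\cos x$ for constants $a$ and $r$, where $x$ is $2\theta_k$ plus a constant. Modulo $2\pi$, the variable $x$ has density at most $\rho/2$. Write $\Av\cos x=\cos x_0$ with $x_0\in(0,\pi)$, and let $s^2=\mathrm{Var}[\cos x]$. Then
\begin{align}
\Av(\partial_kE)^2=4r^2\,\Av\sin^2x\le4r^2\sin^2x_0 .
\end{align}
For $x\in[0,\pi]$, concavity of the sine gives
\begin{align}
|\cos x-\cos x_0|&=2\sin\frac{x+x_0}2\,\sin\frac{|x-x_0|}2\notag\\
&\ge\frac{|x-x_0|\sin x_0}{\pi}.
\end{align}
The subset of the circle on which $|\cos x-\cos x_0|\le2s$ therefore has length at most $8\pi s/\sin x_0$. By Chebyshev's inequality it has probability at least $3/4$. Hence $\sin x_0\le16\pi\rho s/3\le17\rho s$.

The conditional mean square of the derivative is thus at most $(34\rho)^2r^2s^2$, and $r^2s^2$ is the conditional variance of $E$. The average of the conditional variance is at most $\mathrm{Var}[E]$, which completes the proof.

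\end{document}
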